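# A SHARP LOWER BOUND FOR RANDOM EFFECTS SELECTION WITH GAUSSIAN COVARIATES AND GENERAL FIXED EFFECTS DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear mixed model uses fixed effects for the mean and random effects for the dependence within clusters. Pan (2016) selects the random effects first, from a restricted profile log-likelihood in which the fixed effects have been eliminated. We determine how weak the random effects can be before this step becomes impossible.

We study the normal model in which the random effects covariates are independent standard normal, and $s\le q/2$ of $q\to\infty$ candidate effects are present. The fixed effects design and the cluster sizes are general, subject to a mild condition that the information be spread over many clusters and residual degrees of freedom. The design enters through the single number
$$\mathcal I=\frac12\sum_i\{(\operatorname{tr}M_{ii})^2+\operatorname{tr}M_{ii}^2\},$$
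where $M_{ii}$ is the block of the residual projection for cluster $i$.

Let $a$ be the smallest share of the response variance due to a true random effect. If $a\sqrt{\mathcal I}$ is below $\sqrt{2\log q}+\sqrt{2\log s}$ by a fixed factor, every procedure fails with probability tending to one, in the worst case over unrestricted fixed effects and random effects covariances. Thresholding the restricted profile score attains this constant when the largest eigenvalue of the covariance is not too large relative to its smallest nonzero variance. It attains twice the constant for every covariance.

With equal cluster sizes, $p$ fixed effects and $N$ observations, the fraction of information retained lies between $(1-p/N)^2$ and $1-p/N$. A Gaussian fixed effects design is asymptotically at the lower end.

## CHAPTER 1 INTRODUCTION

### 1.1 Motivation

A main attraction of the two-stage procedure of Pan (2016) is that its choice of random effects does not depend on the fixed effects. The first stage uses only the residuals from the full fixed effects model. Its theory is stated for fixed dimensions and fixed variances, where eliminating the fixed effects costs nothing asymptotically. The dissertation closes by proposing other penalties and a one-stage procedure. To know how much these could gain, we need the cost of the elimination when the fixed effects are numerous.

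The usual account is that $p$ fixed effects cost $p$ degrees of freedom. The following example shows that this count does not determine the answer. Take clusters of size five and $p=0.8N$. Table 1.1, which follows from Chapters 3 and 4, compares three designs with the case in which the fixed effects are known.

Table 1.1: Three designs with the same residual degrees of freedom.

| Fixed effects | Information retained | Increase in the smallest selectable variance share |
|---|---|---|
| One indicator per observation in 80% of the clusters | 1/5 | 2.24 times |
| A separate cubic trend in each cluster | 1/15 | 3.87 times |
| Independent normal covariates | 1/25 | 5 times |

### 1.2 Objectives

Throughout, the model is normal, the random effects covariates are independent standard normal, and the design satisfies Condition (C) of Section 2.1.

Our first objective is a lower bound with an exact constant. Theorem 1 applies to every procedure based on the residuals, whatever its penalty, weights or tuning rule. It also applies to every other procedure, including a one-stage procedure, in the worst case over the fixed effects.

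Our second objective is to show that the constant cannot be raised. Theorem 2 and Corollary 1 attain it with the gradient of Pan's criterion, without knowledge of the number of true effects. The effects may be correlated. For covariance matrices with a dominant direction, our two bounds can differ by a factor of at most two.

Our third objective is to evaluate the bound. For Gaussian fixed effects and clusters of size $k$, we show that $s$ independent effects of equal variance cannot be selected, however large that variance is, once $N-p$ falls a fixed factor below
$$2s\left(\sqrt{\log q}+\sqrt{\log s}\right)\sqrt{N/(k+1)}.$$

### 1.3 Outline

Chapter 2 gives the notation and reviews earlier work. Chapter 3 defines the selector and proves both bounds. Chapter 4 applies them to particular designs, and Chapter 5 concludes.

## CHAPTER 2 RANDOM EFFECTS SELECTION IN LINEAR MIXED MODELS

### 2.1 Model Setting and Notations

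For $n$ clusters of sizes $n_i$, with $N=\sum_i n_i$, let
$$y_i=X_i\beta+Z_ib_i+\epsilon_i,\qquad b_i\sim \mathrm N(0,\sigma^2D),\qquad \epsilon_i\sim \mathrm N(0,\sigma^2I_{n_i}).\tag{2.1}$$
The $q\times q$ matrix $D$ is positive semidefinite, with diagonal $d_1,\dots,d_q$. The stacked $N\times p$ matrix $X$ is deterministic and has rank $p<N$. The entries of the $Z_i$ are independent $\mathrm N(0,1)$, and all $Z_i,b_i,\epsilon_i$ are independent. We write $z_j\in\mathbb R^N$ for column $j$ of the stacked matrix $Z$, and $z_{ij}$ for its part in cluster $i$.

The target is $S=\{j:d_j>0\}$, of size $s$. Each response has marginal variance $\sigma^2v$, where $v=1+\operatorname{tr}D$. Effect $j$ accounts for the share $a_j=d_j/v$, and we put $a(D)=\min_{j\in S}a_j$.

A selector $\hat S$ is a possibly randomized function of $(y,Z)$. It is *invariant* if it is unchanged when any vector $X\beta$ is added to $y$.

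Let $m=N-p$ and $M=I-X(X^TX)^{-1}X^T=KK^T$, where $K^TK=I_m$. Let $K_i$ consist of the rows of $K$ in cluster $i$, so that the blocks of $M$ are $M_{il}=K_iK_l^T$. We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Define
$$h_i=\operatorname{tr}M_{ii},\qquad h=\max_ih_i,\qquad \omega=\max_i\|M_{ii}\|\le\min(1,h),$$
$$\mathcal I=\frac12\sum_i(h_i^2+\operatorname{tr}M_{ii}^2),\qquad \eta=\frac{h+h^2}{\mathcal I},\qquad \tau=\sqrt{2\log q}+\sqrt{2\log s}.$$
Since $\sum_lK_l^TK_l=I$ and $K_l^TK_l\preceq\omega I$,
$$\sum_lM_{il}M_{li}=M_{ii},\qquad M_{il}M_{li}\preceq\omega M_{ii}.\tag{2.2}$$
Since $\operatorname{tr}M_{ii}^2\le h_i^2$ and $\sum_i h_i=m$,
$$\sum_i\operatorname{tr}M_{ii}^2\le\mathcal I\le\sum_ih_i^2\le\min(2\mathcal I,hm),\qquad \frac{1+h}{m}\le\eta.\tag{2.3}$$

All quantities may vary with $n$. With $L=\log(Nq)$, we assume the following.

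**Condition (C).** $q\to\infty$, $1\le s\le q/2$, and $\eta L^c\to0$ for every fixed $c$.

For example, if the $h_i$ are of a common order, then $\eta\asymp1/n+1/m$. The ratio $p/N$ may tend to one, and the cluster sizes may be unequal and unbounded.

### 2.2 Penalized and Moment Methods

Bondell *et al.* (2010) selected both kinds of effects by penalized likelihood. Lin *et al.* (2013) and Pan (2016) penalized restricted likelihoods in a first stage. Chen *et al.* (2026) obtained finite-sample selection guarantees for a moment criterion, under an irrepresentability condition and with the true $\beta$ inserted. These works concern sufficient conditions for particular procedures.

For sparse high-dimensional $\beta$, Law and Ritov (2019) tested for a random effect, and Li *et al.* (2022) gave minimax lower bounds for estimating variance components. Those problems differ from exact selection with unrestricted $\beta$.

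### 2.3 Lower Bounds in Related Models

The closest result we know is due to Ramesh *et al.* (2021a); see also Ramesh *et al.* (2021b). In our notation, their main theorem has no fixed effects, no noise, independent effects of equal variance, and clusters of size $k$ with $(\log s)^2\le k<s/2$. It shows that the necessary and sufficient number of clusters has order $(s/k)^2\log\{s(q-s)\}$.

Their estimator ranks $\sum_i(z_{ij}^Ty_i)^2$, and their lower bound applies Fano's inequality to supports differing by one exchange. We use the same exchanges and a projected, recentered form of their statistic. What we add is the exact constant, a failure probability tending to one, and the dependence on a general $X$.

The constant $\tau$ is familiar from the Gaussian sequence model (Butucea *et al.*, 2018). The squared loss in Table 1.1 has an analogue in the dense-regime rate for the proportion of explained variation in linear regression (Verzelen and Gassiat, 2018).

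### 2.4 Probability Inequalities

For a family with at most $(Nq)^{O(1)}$ members, $Y_\alpha\prec t_\alpha$ means that $\max_\alpha|Y_\alpha|/t_\alpha=O_p(L^c)$ for some constant $c$, with $0/0=0$. Under (C), anything that is $\prec$ a positive power of $\eta$ is uniformly $o_p(1)$. The letter $C$ denotes a constant. We use four standard facts.

**(F1)** A polynomial $Y$ of degree at most $\ell$ in Gaussian variables satisfies $\|Y\|_{L^t}\le(t-1)^{\ell/2}\|Y\|_{L^2}$ for $t\ge2$ (Janson, 1997, Chapter 5). Taking $t=L$ gives $Y_\alpha\prec\|Y_\alpha\|_{L^2}$ for bounded degrees. This also holds conditionally.

**(F2)** For symmetric $B$, standard normal $g$ and $x>0$,
$$P\{g^TBg-\operatorname{tr}B>2\|B\|_F\sqrt x+2\|B\|x\}\le e^{-x}.$$
As in Laurent and Massart (2000), this follows from the bound $t^2\|B\|_F^2/(1-2t\|B\|)$ on the log moment generating function. Replacing $B$ by $-B$ gives the lower tail.

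**(F3)** Independent centered symmetric random matrices $U_i$ of order $\ell\ge2$ satisfy (Tropp, 2016)
$$\mathbb E\Big\|\sum_iU_i\Big\|^2\le C\log\ell\,\Big\|\sum_i\mathbb EU_i^2\Big\|+C\log^2\ell\;\mathbb E\max_i\|U_i\|^2 .$$

**(F4)** For smooth $f$ and standard normal $g$, $\operatorname{Var}f(g)\le\mathbb E|\nabla f(g)|^2$ (Boucheron *et al.*, 2013, Theorem 3.20).

## CHAPTER 3 THE SELECTION THRESHOLD VIA THE RESTRICTED PROFILE LOG-LIKELIHOOD

### 3.1 Selection of Random Effects via the Restricted Profile Score

Let $V$ be block diagonal with blocks $I+Z_iDZ_i^T$. Up to a constant, the restricted profile log-likelihood in equation (4.2) of Pan (2016) is
$$p_R(D)=-\frac12\log\det(K^TVK)-\frac m2\log\{y^TK(K^TVK)^{-1}K^Ty\}.$$
Put $r=My$ and $\hat v=|r|^2/m$, and define
$$A=\operatorname{blockdiag}(r_ir_i^T-\hat vM_{ii}),\qquad T_j=z_j^TAz_j .$$
The derivative of $p_R$ with respect to $d_j$ at $D=0$ is $T_j/(2\hat v)$. Thus $T_j$ is a variance component score statistic, as in Lin (1997). We select
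$$\hat S=\{j:T_j>2\|A\|_F\sqrt x+2\|A\|x\},\qquad x=\log q+\sqrt{\log q}.\tag{3.1}$$
This rule is invariant and is unaffected by rescaling $y$. Its cutoff is calibrated by holding $y$ fixed and treating $z_j$ as random, in the manner of Candès *et al.* (2018).

### 3.2 Two Lemmas

For a unit vector $w\in\mathbb R^q$, let
$$U_i(w)=K_i^T(Z_iww^TZ_i^T-I)K_i,\qquad Q(w)=\sum_iU_i(w).$$
Write $Q_j$ when $w$ is the $j$th coordinate vector.

**Lemma 1.** *(Design estimates). Uniformly over $w,w'$ in a deterministic set of at most $2q$ unit vectors,*

1. $\operatorname{tr}Q(w)\prec\sqrt{\mathcal I}$;
2. $\operatorname{tr}\{Q(w)Q(w')\}-2\mathcal I(w^Tw')^2\prec\sqrt\eta\,\mathcal I$;
3. $\|Q(w)\|\prec\sqrt h+h\le\sqrt{2\eta\mathcal I}$, *and* $\mathbb E\|Q(w)\|^2\le CL^4(h+h^2)$.

*Moreover, $\|\sum_{j\in S}Q_j\|\prec\sqrt{sh}+h$ for a given set $S$ of size $s$.*

Proof of Lemma 1:

(1). The trace has mean zero and variance $2\sum_i\operatorname{tr}M_{ii}^2\le2\mathcal I$. Apply (F1).

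(2). Put $g_i=Z_iw$ and $g_i'=Z_iw'$. The trace equals $\sum_{i,l}Y_{il}$, where
$$Y_{il}=\operatorname{tr}\{U_i(w)U_l(w')\}=(g_i^TM_{il}g_l')^2-|M_{li}g_i|^2-|M_{il}g_l'|^2+\|M_{il}\|_F^2 .$$
The formula for Gaussian fourth moments gives $\mathbb EY_{ii}=(w^Tw')^2(h_i^2+\operatorname{tr}M_{ii}^2)$.

For $i\ne l$, the variable $Y_{il}$ has conditional mean zero given either $Z_i$ or $Z_l$. Hence the variables $Y_{ii}$ and $Y_{il}+Y_{li}$, $i<l$, are mutually uncorrelated. By (F1), $\mathbb EY_{ii}^2\le Ch_i^4$, and $\mathbb EY_{il}^2\le C\|M_{il}\|_F^4$ for $i\ne l$. By (2.2), $\sum_l\|M_{il}\|_F^4\le\omega h_i^2$. The total variance is therefore at most $C(h^2+h)\sum_i h_i^2\le C\eta\mathcal I^2$. Apply (F1).

(3). We have $\mathbb EU_i(w)^2=K_i^T(M_{ii}+h_iI)K_i\preceq2hK_i^TK_i$, and these upper bounds sum to $2hI$. Also $\|U_i(w)\|\le g_i^TM_{ii}g_i+h$, so (F1) gives $\mathbb E\max_{i,w}\|U_i(w)\|^2\le Ch^2L^2$. Apply (F3) to the block diagonal matrix with blocks $Q(w)$, which is a sum of independent terms indexed by $i$.

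For the last assertion, apply (F3) to the $ns$ independent summands of $\sum_{j\in S}Q_j$. Their expected squares sum to at most $2shI$. ∎

The next proof uses the interpolation method of Nourdin *et al.* (2014) and Koike (2019).

**Lemma 2.** *(Maxima of quadratic forms). Let $g$ be standard normal, and let $B_1,\dots,B_J$ be deterministic symmetric matrices, where $1\le J\le q$ and $q\to\infty$. Put $F_j=g^TB_jg-\operatorname{tr}B_j$ and $\Gamma_{jl}=2g^TB_jB_lg$. If $\mathbb E\max_{j,l}|\Gamma_{jl}-1_{\{j=l\}}|\to0$, then*
$$\max_jF_j\ge\sqrt{2\log J}-o_p(\sqrt{\log q}).$$

Proof of Lemma 2:

Let $f$ be smooth with bounded first and second derivatives. Gaussian integration by parts gives $\mathbb E\{F_jf(F)\}=\sum_l\mathbb E\{\Gamma_{jl}\partial_lf(F)\}$. Take an independent $G\sim \mathrm N(0,I_J)$ and set $F^t=\sqrt tF+\sqrt{1-t}\,G$. Then
$$\frac d{dt}\mathbb Ef(F^t)=\frac12\sum_{j,l}\mathbb E\{(\Gamma_{jl}-1_{\{j=l\}})\partial_{jl}f(F^t)\}.\tag{3.2}$$

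Fix $\delta>0$. Let $\alpha=\sqrt{\log q}/\delta$ and $\Phi(u)=\alpha^{-1}\log\sum_je^{\alpha u_j}$. This function satisfies
$$0\le\Phi(u)-\max_ju_j\le\delta\sqrt{\log q},\qquad \sum_j|\partial_j\Phi|=1,\qquad\sum_{j,l}|\partial_{jl}\Phi|\le2\alpha .$$
Choose a smooth $\psi:\mathbb R\to[0,1]$ that equals zero below $-2$ and one above $-1$, and take
$$f=\psi\left(\frac{\Phi-\sqrt{2\log J}}{\delta\sqrt{\log q}}\right).$$
Then $\sum_{j,l}|\partial_{jl}f|\le C\delta^{-2}$, so (3.2) yields $\mathbb Ef(F)-\mathbb Ef(G)\to0$.

Since $\max_jG_j=\sqrt{2\log J}+O_p(1)$ uniformly in $J$, we have $\mathbb Ef(G)\to1$. It follows that $\max_jF_j\ge\sqrt{2\log J}-3\delta\sqrt{\log q}$ with probability tending to one. ∎

### 3.3 Theoretical Properties

From now on $\delta\in(0,1)$ is fixed, and $I_S$ is the diagonal indicator matrix of $S$.

**Theorem 1.** *(Lower bound). Assume model (2.1) and Condition (C). Let $D=dI_S$ with $d>0$, and suppose that $a=d/(1+sd)$ satisfies*
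$$a\sqrt{\mathcal I}\le(1-\delta)\tau .$$
*The following hold even if $s$, $d$ and $\sigma$ are known.*

1. *For every invariant selector, the average of $P(\hat S=S)$ over all $S$ of size $s$ tends to zero.*
2. *For every selector, $\inf_{\beta\in\mathbb R^p,\,|S|=s}P(\hat S=S)\to0$.*

Proof of Theorem 1:

(1). An invariant selector depends on the data only through $Z$ and $u=K^Ty/(\sigma\sqrt v)$. Given $Z$,
$$u\sim \mathrm N(0,\Sigma_S),\qquad\Sigma_S=I+a\sum_{j\in S}Q_j .$$
Maximum likelihood over $S$ maximizes the average success probability. By exchangeability of the columns of $Z$, it suffices to fix $S$ and show that, with probability tending to one, another set of size $s$ has strictly larger likelihood.

Write $\mu=a\sqrt{\mathcal I}$, so that $\mu\le\tau\prec1$. We have $sa\le1$ and $ah\le\mu\sqrt\eta$. Lemma 1 gives
$$\|\Sigma_S-I\|\prec a\sqrt{sh}+ah\le\sqrt{ah}+ah\prec\eta^{1/4}.$$
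Set $B_j=\Sigma_S^{-1/2}Q_j\Sigma_S^{-1/2}/(2\sqrt{\mathcal I})$. By the last display and parts 2 and 3 of Lemma 1, with probability tending to one $Z$ satisfies
$$\max_j\|B_j\|\le\eta^{1/5},\qquad\max_{j,l}|2\operatorname{tr}(B_jB_l)-1_{\{j=l\}}|\le\eta^{1/5}.\tag{3.3}$$

Condition on any such $Z$. Then $g=\Sigma_S^{-1/2}u$ is standard normal. Define $F_j$ and $\Gamma_{jl}$ as in Lemma 2. The mean of $\Gamma_{jl}$ is $2\operatorname{tr}(B_jB_l)$, and its standard deviation is at most $C\|B_j\|\|B_l\|_F\le C\eta^{1/5}$. Hence (F1) gives
$$\mathbb E\Big(\max_{j,l}|\Gamma_{jl}-1_{\{j=l\}}|\ \Big|\ Z\Big)\le CL\eta^{1/5}\to0.\tag{3.4}$$
Apply Lemma 2 to $(B_l)_{l\notin S}$ and to $(-B_j)_{j\in S}$. Since $q-s\ge q/2$, there are random indices $l\notin S$ and $j\in S$ such that
$$F_l-F_j\ge\tau-o_p(\tau).\tag{3.5}$$

Let $S'$ be $S$ with $j$ replaced by $l$. Then $\Sigma_{S'}=\Sigma_S^{1/2}(I+H)\Sigma_S^{1/2}$, where $H=2\mu(B_l-B_j)$ and $\|H\|\to0$. The log-likelihood ratio of $S'$ to $S$ is exactly
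$$\frac12(g^THg-\operatorname{tr}H)+\frac12\{\operatorname{tr}H-\log\det(I+H)\}-\frac12g^TH^2(I+H)^{-1}g.\tag{3.6}$$
By (3.3) and (3.4), uniformly over distinct $j$ and $l$,
$$\operatorname{tr}H^2=4\mu^2\{1+o(1)\},\qquad g^TH^2g=2\mu^2(\Gamma_{ll}+\Gamma_{jj}-2\Gamma_{jl})=4\mu^2\{1+o_p(1)\}.$$
The three terms of (3.6) are therefore $\mu(F_l-F_j)$, $\mu^2\{1+o(1)\}$ and $-2\mu^2\{1+o_p(1)\}$. By (3.5), their sum is at least $\mu\tau\{\delta-o_p(1)\}$. This is positive with probability tending to one.

(2). Draw $S$ uniformly and, independently, draw $X\beta\sim \mathrm N(0,t(I-M))$. Let $e=y-X\beta$. Given $(S,Z,e)$, the law of $(I-M)y$ is within total variation distance $\min(1,|e|/\sqrt t)$ of $\mathrm N(0,t(I-M))$. For each $n$, choose $t$ so that the expectation of this distance is at most $1/n$.

Replacing $(I-M)y$ by an independent draw from $\mathrm N(0,t(I-M))$ changes the average success probability of any selector by at most $1/n$. The resulting randomized selector is invariant, so part 1 applies. An infimum is at most an average, which proves part 2. ∎

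**Theorem 2.** *(Upper bound). Assume model (2.1), and let $\hat S$ be the selector (3.1).*

1. *In every sample, $P(\hat S\not\subseteq S)\le e^{-\sqrt{\log q}}$.*
2. *Let $\rho=\omega\operatorname{tr}(D^2)/v^2$, which is at most one. If (C) holds and*
$$a(D)\sqrt{\mathcal I}\ge(1+\delta)\sqrt{1+3\rho}\;\tau,$$
*then $P(\hat S=S)\to1$, uniformly in $\beta$ and $\sigma$.*

Proof of Theorem 2:

(1). If $j\notin S$, then $z_j$ is independent of $y$. Since $\operatorname{tr}A=0$, (F2) applied conditionally on $y$ gives $P(j\in\hat S)\le e^{-x}$. Sum over $j$.

(2). We may take $\beta=0$ and $\sigma^2v=1$. Then $b_i$ has covariance $\Psi=D/v$, and $\sigma^2+\operatorname{tr}\Psi=1$. We first bound the cutoff from above and then bound the true scores from below.

*Step 1: the cutoff.* Put $t_l=\sigma^2+|b_l|^2$, which has mean one and variance $2\operatorname{tr}\Psi^2$. We can write $y_l=\sqrt{t_l}\,g_l$, where the $g_l$ are independent standard normal vectors, independent of $b$. Let
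$$A^*=\operatorname{blockdiag}(r_ir_i^T-M_{ii}).$$
The coordinates of $r_i$ are quadratic in $(Z,b,\epsilon)$, and $\mathbb Er_ir_i^T=M_{ii}$. By (F1) and Minkowski's inequality, $\mathbb E|r_i|^{2\ell}\le C_\ell h_i^\ell$ for each fixed $\ell\ge1$. Likewise $|r_i|^2\prec h_i$, and so $\|A^*\|\prec h$.

Given $b$, the vector $r_i$ is centered normal with covariance $\sum_lt_lP_{il}$, where $P_{il}=M_{il}M_{li}$. Hence
$$\mathbb E|r_i|^4=h_i^2+2\operatorname{tr}M_{ii}^2+2\operatorname{tr}\Psi^2\sum_l\{(\operatorname{tr}P_{il})^2+2\operatorname{tr}P_{il}^2\}.$$
By (2.2), the last term is at most $2\rho(h_i^2+2\operatorname{tr}M_{ii}^2)\le3\rho(h_i^2+\operatorname{tr}M_{ii}^2)$. Subtracting $\operatorname{tr}M_{ii}^2$ and summing over $i$, we get
$$2\mathcal I\le\mathbb E\|A^*\|_F^2\le2\mathcal I(1+3\rho).\tag{3.7}$$

Next we bound the variance of $\|A^*\|_F^2$. Its gradient $\phi$ with respect to $r$ has blocks $4(r_ir_i^T-M_{ii})r_i$. Thus $(\mathbb E|\phi|^4)^{1/2}\le C\sum_i h_i^3\le Ch\mathcal I$.

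Write $b_l=\Psi^{1/2}\zeta_l$ with $\zeta_l$ standard normal. The squared gradient with respect to $(g_l)$ is at most $(\max_lt_l)|\phi|^2$. Since $\sqrt{t_l}$ is 1-Lipschitz in $\zeta_l$, the squared gradient with respect to $(\zeta_l)$ is at most
$$\sum_l(g_l^TK_lK^T\phi)^2\le\Big\|\sum_lK_l^Tg_lg_l^TK_l\Big\|\,|\phi|^2 .$$
The matrix on the right has the law of $I+Q_1$. By (F4), the Cauchy–Schwarz inequality, (F1) and Lemma 1,
$$\operatorname{Var}\|A^*\|_F^2\le CL^2(1+h)h\mathcal I=CL^2\eta\mathcal I^2.\tag{3.8}$$

Conditioning on $b$ also gives
$$\operatorname{Var}|r|^2=2\sum_{i,l}\mathbb E(t_it_l)\|M_{il}\|_F^2+2\operatorname{tr}\Psi^2\sum_lh_l^2\le(6+2h)m.$$
By (2.3), $\hat v-1=O_p(\sqrt\eta)$. Therefore $\|A-A^*\|_F=O_p(\sqrt{\eta\mathcal I})$ and $\|A\|\prec\sqrt{\eta\mathcal I}$. Together with (3.7) and (3.8), this bounds the cutoff in (3.1) by
$$2\sqrt{\mathcal I(1+3\rho)}\,\sqrt{2\log q}\,\{1+o_p(1)\}.\tag{3.9}$$

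*Step 2: the true scores.* Put $u=K^Ty$. Then
$$T_j=u^TQ_ju-\hat v\operatorname{tr}Q_j .\tag{3.10}$$
Let $T_j^*=u^TQ_ju-\operatorname{tr}Q_j$. Lemma 1 gives $T_j-T_j^*\prec\sqrt{\eta\mathcal I}$. In view of (3.9) and the assumed margin $\delta$, it remains to show that, uniformly over $j\in S$,
$$T_j^*\ge2a_j\mathcal I\{1-o_p(1)\}-2\sqrt{\mathcal I(1+3\rho)}\,\sqrt{2\log s}.\tag{3.11}$$

Errors of size $o_p(\tau\sqrt{\mathcal I})$ are absorbed by the first term, because $a_j\mathcal I\ge\tau\sqrt{\mathcal I}$. Set $x'=\log s+\sqrt{\log q}$, so that $se^{-x'}\to0$ and $\sqrt{2x'}=\sqrt{2\log s}+o(\tau)$. If $(\lambda_\ell,w_\ell)$ are orthonormal eigenpairs of $\Psi$, then given $Z$,
$$u\sim \mathrm N(0,\Sigma),\qquad\Sigma=I+\sum_\ell\lambda_\ell Q(w_\ell),\qquad\sum_\ell\lambda_\ell\le1.\tag{3.12}$$
By passing to subsequences, we may treat two cases separately.

*Case 1: $\mathcal I\le\eta^{-1/2}$.* Lemma 1 gives $\|\Sigma-I\|\prec\sqrt{\eta\mathcal I}\le\eta^{1/4}$. It also gives
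$$\mathbb E(T_j^*\mid Z)-2a_j\mathcal I=\sum_\ell\lambda_\ell\big[\operatorname{tr}\{Q_jQ(w_\ell)\}-2\mathcal Iw_{\ell j}^2\big]\prec\sqrt\eta\,\mathcal I\le\eta^{1/4}\sqrt{\mathcal I}.$$
The matrices $\Sigma^{1/2}Q_j\Sigma^{1/2}$ have Frobenius norms $\sqrt{2\mathcal I}\{1+o_p(1)\}$ and operator norms $\prec\sqrt{\eta\mathcal I}$. Apply the lower tail in (F2) at level $x'$, conditionally on $Z$, and take a union bound over $S$. This proves (3.11).

*Case 2: $\mathcal I>\eta^{-1/2}$.* Here, for large $n$,
$$\frac{1+h}{a_j\mathcal I}\le\frac{1+h}{\sqrt{\mathcal I}}\le2\eta^{1/4}.\tag{3.13}$$
For $j\in S$, remove the $j$th effect by setting $y_i^\circ=y_i-b_{ij}z_{ij}$. Then $y^\circ$ is independent of $z_j$. Write $u=u^\circ+\xi$, where $u^\circ=K^Ty^\circ$ and $\xi=\sum_ib_{ij}K_i^Tz_{ij}$. We have
$$T_j^*=(u^{\circ T}Q_ju^\circ-\operatorname{tr}Q_j)+2u^{\circ T}Q_j\xi+\xi^TQ_j\xi.\tag{3.14}$$

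We begin with the third term. Given $Z$, we have $\xi\sim \mathrm N(0,a_jW_j)$, where $W_j=I+Q_j$ and $\|W_j\|\prec1+h$. Its conditional mean is
$$a_j(\operatorname{tr}Q_j^2+\operatorname{tr}Q_j)=2a_j\mathcal I\{1+o_p(1)\}.$$
Its conditional standard deviation is at most $\sqrt2a_j\|W_j\|\|Q_j\|_F\prec a_j(1+h)\sqrt{\mathcal I}$. By (F1) and (3.13), the third term is uniformly $2a_j\mathcal I\{1+o_p(1)\}$.

For the second term, condition on $(b,z_j)$. Then $Q_j\xi$ is fixed, and $u^\circ$ is centered normal with covariance at most $(\max_lt_l)I$. Hence $u^{\circ T}Q_j\xi\prec|Q_j\xi|$. Moreover,
$$\mathbb E(|Q_j\xi|^2\mid Z)=a_j\operatorname{tr}(Q_jW_jQ_j)\prec a_j(1+h)\mathcal I.$$
By (F1) and (3.13), the second term is $\prec\eta^{1/8}a_j\mathcal I$.

The first term equals $z_j^TA^\circ z_j-\operatorname{tr}A^\circ$, where $A^\circ$ is $A^*$ computed from $y^\circ$. The residuals in cluster $i$ differ by $K_i\xi$. Since $\mathbb E|K_i\xi|^2=a_jh_i$, (F1) gives $|K_i\xi|^2\prec a_jh_i$. Block $i$ of $A^\circ-A^*$ therefore has Frobenius norm at most
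$$2|r_i||K_i\xi|+|K_i\xi|^2\prec\sqrt{a_j}\,h_i.$$
It follows that $\|A^\circ\|\prec h$ and $\|A^\circ-A^*\|_F\prec\sqrt{a_j\mathcal I}\prec\eta^{1/8}a_j\mathcal I$.

Apply (F2) at level $x'$, conditionally on $y^\circ$, and take a union bound over $S$. By (3.7) and (3.8), the first term of (3.14) is uniformly at least
$$-2\sqrt{\mathcal I(1+3\rho)}\sqrt{2\log s}-o_p(a_j\mathcal I).$$
Adding the three terms proves (3.11). ∎

To combine the two theorems, let $0<a<1/s$ and $1\le R\le\infty$. Let $\mathcal D$ consist of the matrices $D\succeq0$ with $|S|=s$, $a(D)\ge a$ and $\|D\|\le R\min_{j\in S}d_j$. Define
$$P^*=\sup_{\hat S}\ \inf_{\beta,\ \sigma>0,\ D\in\mathcal D}P(\hat S=S).$$

**Corollary 1.** *(Minimax threshold). Assume model (2.1) and Condition (C).*

1. *If $a\sqrt{\mathcal I}\le(1-\delta)\tau$, then $P^*\to0$.*
2. *If $a\sqrt{\mathcal I}\ge(1+\delta)\tau$, and either $R^2\eta\log q\to0$ or $\omega\to0$, then $P^*\to1$.*
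3. *If $a\sqrt{\mathcal I}\ge(2+\delta)\tau$, then $P^*\to1$, even for $R=\infty$.*

Proof of Corollary 1:

Part 1 follows from Theorem 1 with $d=a/(1-sa)$. Theorem 2 holds along every sequence of matrices $D$, so part 3 follows from $\rho\le1$.

For part 2, it remains to consider matrices with $a(D)\sqrt{\mathcal I}\le3\tau$. For these,
$$\rho\le\omega\|D\|/v\le\min\{\omega,\,hRa(D)\}\le\min\{\omega,\,3R\tau\sqrt\eta\}\to0,$$
and Theorem 2 applies. ∎

**Remark 1.** When $\eta\asymp1/n$, part 2 permits any correlations for which the largest eigenvalue of $D$ is $o(\sqrt{n/\log q})$ times the smallest nonzero variance. When $\omega\to0$, the constant is exact over all covariance matrices.

**Remark 2.** Part 1 of Theorem 1 holds at every $\beta$, including $\beta=0$. A first stage based on $p_R$ therefore pays for all $p$ candidate fixed effects even when none of them is present.

## CHAPTER 4 APPLICATIONS

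### 4.1 Clusters of Equal Size

Suppose that $n_i=k$ for all $i$. Without fixed effects, the information is $\mathcal I_0=N(k+1)/2$.

**Corollary 2.** *(Cost of the fixed effects). For every $X$,*
$$(1-p/N)^2\,\mathcal I_0\le\mathcal I\le(1-p/N)\,\mathcal I_0 .$$
*Suppose further that $X$ has independent standard normal entries and that $\min(n,m)/L^c\to\infty$ for every $c$. Then $\mathcal I=(1-p/N)^2\mathcal I_0\{1+o_p(1)\}$ and $\eta=O_p(1/n+1/m)$.*

Proof of Corollary 2:

The lower bound follows from $\operatorname{tr}M_{ii}^2\ge h_i^2/k$ and $\sum_i h_i^2\ge m^2/n$. The upper bound follows from $h_i\le k$ and $\operatorname{tr}M_{ii}^2\le h_i$.

For Gaussian $X$, each diagonal entry of $M$ has the law of $\chi_m^2/(\chi_m^2+\chi_p^2)$, with independent chi-squared variables. By (F2), all diagonal entries equal $(m/N)\{1+o_p(1)\}$, uniformly. They contribute $(k+1)m^2/(2N)\cdot\{1+o_p(1)\}$ to $\mathcal I$, and they give $h=(m/n)\{1+o_p(1)\}$.

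Since $M^2=M$ and the coordinates are exchangeable, each off-diagonal entry has second moment at most $m/\{N(N-1)\}$. The off-diagonal entries within clusters therefore contribute $O_p(km/N)$, which is negligible. The bound on $\eta$ follows from $\mathcal I\ge m^2/(2n)$. ∎

For such a Gaussian $X$, drawn independently of everything else, the results of Chapter 3 apply conditionally on $X$. The critical variance share is
$$a^*=\frac{2\left(\sqrt{\log q}+\sqrt{\log s}\right)}{N-p}\sqrt{\frac N{k+1}} .$$

A variance share cannot exceed $1/s$ for all $s$ effects at once. If $sa^*\ge1+\delta$, Theorem 1 therefore applies to $D=dI_S$ for every sequence $d$, however large. If $sa^*\le1-\delta$, the selector (3.1) succeeds once $sd$ exceeds a constant depending on $\delta$. This is the critical value of $N-p$ announced in Section 1.2.

### 4.2 Random Slopes with Their Own Fixed Effects

In practice, and in several simulations of Pan (2016), each random slope is accompanied by a fixed slope. Let the mean in (2.1) be $X\beta+Z\gamma$, with $\gamma\in\mathbb R^q$ unrestricted. We continue to compute $M$, $m$ and $\mathcal I$ from $X$ alone.

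**Corollary 3.** *(Accompanying fixed slopes). Under (C), Theorem 1 remains valid in this model. Suppose also that $q(1+h)\sqrt\eta\,L^c\to0$ for every $c$. Then part 2 of Theorem 2 and Corollary 1 remain valid, with $r$ in (3.1) taken to be the residual from the regression on $(X,Z)$.*

Proof of Corollary 3:

For the lower bound, give $\gamma$ to the statistician, who can then subtract $Z\gamma$.

For the upper bound, we may take $\gamma=0$ and use the normalization in the proof of Theorem 2. The new residual replaces $u$ by $u-\Pi u$, where $\Pi$ projects onto the column space of $K^TZ$. Put $\kappa=q(1+h)$. By (3.12) and Lemma 1, $\|\Sigma\|\prec1+h$. Conditioning on $Z$ gives
$$|\Pi u|^2\prec\kappa,\qquad|\Pi Q_ju|^2\prec\kappa\eta\mathcal I.$$
By (3.10), the change in $T_j$ is
$$-2u^T\Pi Q_ju+u^T\Pi Q_j\Pi u+|\Pi u|^2\operatorname{tr}Q_j/m\prec\kappa\sqrt{\eta\mathcal I}.$$
The change in $A$ has Frobenius norm at most
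$$\big(2\max_i|r_i|+\sqrt h\,|\Pi u|\big)|\Pi u|+|\Pi u|^2\sqrt{\mathcal I}/m\prec\kappa\sqrt{\eta\mathcal I}.$$
Thus all scores and the cutoff change by $o_p(\sqrt{\mathcal I})$.

It remains to check that the original scores were further than this from the cutoff. By (3.9) and (3.11), the true scores exceeded it by at least a constant multiple of $\tau\sqrt{\mathcal I}$. For the other scores, apply (F2) at level $\log q+\frac12\sqrt{\log q}$. With probability tending to one, they all lay below the cutoff by at least $\{1/2+o(1)\}\|A\|_F$, which exceeds $\sqrt{\mathcal I}/2$ by (3.7) and (3.8). The selected set is therefore unchanged with probability tending to one. ∎

The extra condition holds, for example, with bounded cluster sizes, $p\le N/2$ and $q\le n^{0.49}$.

## CHAPTER 5 CONCLUDING REMARKS AND FUTURE RESEARCH

### 5.1 Concluding Remarks

Under model (2.1) and Condition (C), no change of penalty or tuning in the first stage of Pan (2016) can give uniformly consistent selection at variance shares a fixed factor below $\tau/\sqrt{\mathcal I}$. A one-stage method cannot do so either while $\beta$ is unrestricted. On the classes in part 2 of Corollary 1, the restricted profile score already reaches this limit.

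### 5.2 Future Research

We have not closed the factor of two for unrestricted $D$ when $\omega$ stays away from zero. We have also not shown that the adaptive LASSO itself attains the threshold. Finally, our proofs use the independence and normality of the columns of $Z$, and the threshold for correlated or fixed random effects covariates remains to be found.

## BIBLIOGRAPHY

[1] Bondell, H. D., Krishna, A. and Ghosh, S. K. (2010). Joint variable selection for fixed and random effects in linear mixed-effects models. *Biometrics* **66**, 1069-1077.

[2] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[3] Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *The Annals of Statistics* **46**, 1837-1875.

[4] Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society Series B* **80**, 551-577.

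[5] Chen, Y., Wang, Y. and Yu, G. (2026). Moment-based selection of multiresponse linear mixed-effects models. arXiv:2607.01971.

[6] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

[7] Koike, Y. (2019). Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. *The Annals of Statistics* **47**, 1663-1687.

[8] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *The Annals of Statistics* **28**, 1302-1338.

[9] Law, M. and Ritov, Y. (2019). Estimating the random effect in big data mixed models. arXiv:1907.11958.

[10] Li, S., Cai, T. T. and Li, H. (2022). Inference for high-dimensional linear mixed-effects models: a quasi-likelihood approach. *Journal of the American Statistical Association* **117**. arXiv:1907.06116.

[11] Lin, B., Pang, Z. and Jiang, J. (2013). Fixed and random effects selection by REML and pathwise coordinate optimization. *Journal of Computational and Graphical Statistics* **22**, 341-355.

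[12] Lin, X. (1997). Variance component testing in generalised linear models with random effects. *Biometrika* **84**, 309-326.

[13] Nourdin, I., Peccati, G. and Viens, F. G. (2014). Comparison inequalities on Wiener space. *Stochastic Processes and their Applications* **124**, 1566-1581.

[14] Pan, J. (2016). Adaptive LASSO for mixed model selection via profile log-likelihood. *PhD dissertation, Bowling Green State University.*

[15] Ramesh, L., Murthy, C. R. and Tyagi, H. (2021a). Sample-measurement tradeoff in support recovery under a subgaussian prior. *IEEE Transactions on Information Theory* **67**. arXiv:1912.11247.

[16] Ramesh, L., Murthy, C. R. and Tyagi, H. (2021b). Phase transitions for support recovery from Gaussian linear measurements. arXiv:2102.00235.

[17] Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 173-202. Birkhäuser.

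[18] Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24**, 3683-3710.
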